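\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\newcommand{\II}{\mathbb{I}}
\newcommand{\toP}{\stackrel{\Prob}{\to}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Limits of Pooled CUSUM Regression for Break-Point Detection in Panels with Common Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds are derived for tests for a change in the means of $N$ panels of length $T$. They cover every test that uses the data only through the cross-sectional averages of the squared CUSUM statistics, which are the responses in the weighted regression of Pretorius and Roodt. Suppose that there are $p$ pervasive common factors, that $T\asymp N$, and that the change $\delta$ is orthogonal to the loadings with $T|\delta|^2=N^b$, $1/2<b<1$. We construct a fixed stationary factor sequence for which the two error probabilities of every such test sum asymptotically to at least $1$ if $p\ge3$, and to at least $4(1-b)^2$ if $p=2$. The second bound is sharp when the mean long-run variance is known, so that the detectable exponent then depends on the significance level. The bounds are extended to $T\asymp N^a$, $1/2<a\le1$. A single factor, in contrast, can be removed. Under a growth condition, replacing least squares by a frontier fit detects changes orthogonal to the loadings at the rate of independent panels, up to a factor that grows arbitrarily slowly.
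\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how small a structural change can be detected from pooled CUSUM statistics when $N$ panels, each observed at $T$ dates, share $p$ common factors. The model is
\begin{equation}\label{eq:model}
Y_{i,t}=\mu_i+\delta_i\II(t>t_0)+\lambda_i^\top f_t+e_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
where $t_0=\lfloor\vartheta T\rfloor$ for a fixed $\vartheta\in(0,1)$. With $\delta=(\delta_1,\dots,\delta_N)^\top$, the null hypothesis is $H_0:\delta=0$. We write $\Lambda$ for the $N\times p$ matrix of loadings, $\delta^\perp$ for the component of $\delta$ orthogonal to its columns, and $|\cdot|$ for the Euclidean norm.

Put $s_k=k/T$, $\bar s_k=\min(s_k,1-s_k)$ and $m_k=s_k(1-s_k)$. The \emph{profile} of the data is the vector $z$ with entries
\[
z_k=\frac1N\sum_{i=1}^N\Big(\frac1{\sqrt T}\sum_{t=1}^k(Y_{i,t}-\bar Y_i)\Big)^2,\qquad k=1,\dots,T-1,
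\]
where $\bar Y_i$ is the sample mean of panel $i$. \citet{pr2025} regress $z_k$ on $m_k$ with nonnegative weights $w_k$ and base their tests on the residuals
\begin{equation}\label{eq:V}
V_k=\sqrt N\,(z_k-\hat\sigma^2m_k),\qquad \hat\sigma^2=\frac{\sum_kw_km_kz_k}{\sum_kw_km_k^2}.
\end{equation}
For independent panels they prove consistency when $T|\delta|^2/\sqrt N\to\infty$. For strong factors they find a null limit on a larger scale. In their simulations with one strong factor, the ordinary and weighted least squares versions of \eqref{eq:V} have power of at most $13.7\%$.

Our question is whether this loss is due to least squares or to the profile itself. A \emph{profile test} is any test, possibly randomized, that depends on the data only through $z$. It may use signed weights, weights computed from $z$, a nonlinear fit, or any functional of the residuals.

The answer depends on the number of factors. Suppose that the factors are pervasive, $T\asymp N$, $\delta=\delta^\perp$ and $T|\delta|^2=N^b$ with $1/2<b<1$. For Gaussian white noise errors of known variance and the factor sequence of Section~\ref{sec:cascade}, the smallest sum of the two error probabilities among profile tests converges to
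\[
0\quad\text{if }p=1,\qquad 4(1-b)^2\quad\text{if }p=2,\qquad 1\quad\text{if }p\ge3.
\]
Least squares has no power in this range for any $p\ge1$. Its detection exponent $b=1$ can thus be lowered to $1/2$ with one factor, and cannot be lowered at all with three.

The reason can be seen from the approximation
\[
z_k\approx\bar\sigma_N^2m_k+B_k^\top Q_NB_k+N^{b-1}g_k^2 .
\]
Here $\bar\sigma_N^2$ is the mean long-run variance of the errors, $B_k$ is the CUSUM bridge of the factors, $Q_N=\Lambda^\top\Lambda/N$, and $g_k>0$ is the CUSUM shape of a break. The factor term is nonnegative, and it uncovers the break only when the bridge comes close to the origin. A Brownian path hits the origin in dimension one, approaches it without hitting it in dimension two, and is transient in higher dimensions. The main work is to prove that the rest of the profile, including its fine structure, need carry no information.

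Statistics of this type go back to \citet{hh2012}. \citet{hlrz2022} center them at a single date and allow for common factors, and \citet{ak2018} quantify the effect of a common component on the efficiency of the original statistic. More recently, \citet{wu2026} studies the calibration of Euclidean moving sums under strong cross-sectional dependence. These results concern particular statistics.

The closest lower bound known to us is Theorem~7 of \citet{lgs2021}. For serially independent Gaussian data with pervasive factors, it gives a minimax rate of order $N$, up to iterated logarithms. That rate is due to changes lying in the span of the loadings, and it places no such restriction on the changes considered here. Methods which first estimate the factors, such as those of \citet{bcf2018} for change-points and \citet{whf2026} for location testing, use more than the profile. Our bounds show that some such additional information is necessary once there are two factors.

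Section~\ref{sec:theory} contains the lower bounds and their sharpness. The test for one factor is given in Section~\ref{sec:frontier}, and the factor sequence behind the lower bounds is constructed in Section~\ref{sec:cascade}.

\section{Theoretical results}\label{sec:theory}

Limits are taken as $\min(N,T)\to\infty$ with $p$ fixed. The proofs are collected in the Appendix. We use the following assumptions, in which $C_0$ is a constant.

\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item\label{B1} The error sequences are centered, strictly stationary, and independent of each other and of the factors. For some $\nu>4$ and all $i,k$,
\[
\E\Big|\sum_{t=1}^ke_{i,t}\Big|^\nu\le C_0k^{\nu/2},\qquad \Big|\E\Big(\sum_{t=1}^ke_{i,t}\Big)^2-k\sigma_i^2\Big|\le C_0 .
\]
We put $\bar\sigma_N^2=N^{-1}\sum_i\sigma_i^2$.
\item\label{B2} $\max_i|\lambda_i|\le C_0$.
\item\label{B3} The law of $\{f_t\}$ does not depend on $N$ or $T$. The sequence is strictly stationary with $\E f_t=0$ and $\E f_tf_t^\top=I$, and $T^{-1/2}\sum_{t\le Ts}f_t$ converges weakly in $\mathcal D[0,1]$ to a nondegenerate Brownian motion.
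\end{enumerate}
Assumptions \ref{B2} and \ref{B3} are those of \citet{pr2025}. Their moment and mixing conditions, with moments bounded uniformly in $i$, imply \ref{B1} by the inequality of \citet{y1980} and the covariance inequality for mixing sequences. The factors are called \emph{pervasive} if the smallest eigenvalue of $Q_N$ is bounded away from zero. We also consider a conditionally Gaussian special case of \ref{B3}.
\begin{enumerate}[label=(B\arabic*),start=4,leftmargin=*]
\item\label{B4} $f_t=A_t\xi_t$, where the $\xi_t$ are i.i.d.\ $\mathrm N(0,I)$ and $\{A_t\}$ is an independent, strictly stationary sequence of $p\times p$ matrices with a fixed law. The norms of $A_t$ and $A_t^{-1}$ are bounded by a constant, $\E A_tA_t^\top=I$, and for every $\eta>0$,
\begin{equation}\label{eq:lln}
\max_{0\le k<l\le T,\ l-k\ge T^\eta}\Big\|\frac1{l-k}\sum_{t=k+1}^lA_tA_t^\top-I\Big\|\toP0 .
\end{equation}
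\end{enumerate}
Such factors are sub-Gaussian martingale differences. They satisfy \ref{B3}: given $\{A_t\}$, the partial sums are Gaussian, their covariances converge by \eqref{eq:lln}, and the bound on $A_t$ gives tightness.

\subsection{Behavior of least squares}

Let $V_k^0$ denote \eqref{eq:V} computed from the same factors and errors with $\delta=0$.

\begin{proposition}\label{prop:ls}
Suppose that \ref{B1}--\ref{B3} hold. Uniformly over nonnegative weights $w\ne0$,
\begin{enumerate}[label=(\roman*)]
\item if $T|\delta|^2/N\to0$, then $N^{-1/2}\max_k|V_k-V_k^0|\toP0$;
\item if $T|\delta|^2/N\to\infty$, then $N^{-1/2}\max_k|V_k|\toP\infty$.
\end{enumerate}
\end{proposition}

With pervasive factors, the normalization in Theorem~5(ii) of \citet{pr2025} is of order $\sqrt N$. Thus the normalized process has the same limit under a change with $b<1$ as under $H_0$, whereas a change with $b>1$ is detected.

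\subsection{Behavior of arbitrary profile tests}

For $1/2<a\le1$ and $1/2<b<1$, define
\[
\mathcal R_2(a,b)=\left(\frac{2(1-b)}{1-\max(b-a,0)}\right)^2,\qquad \mathcal R_p(a,b)=1\quad(p\ge3).
\]
Note that $0<\mathcal R_2(a,b)<1$. Our main result is the following.

\begin{theorem}\label{thm:lower}
For each $p\ge2$ there is a factor sequence satisfying \ref{B4} with the following property. Let the errors be i.i.d.\ $\mathrm N(0,1)$ and independent of the factors, let \ref{B2} hold, and let the factors be pervasive. Suppose that $T\asymp N^a$ with $1/2<a\le1$, and that
\[
\Lambda^\top\delta=0,\qquad T|\delta|^2=N^b,\qquad 1/2<b<1 .
\]
Then every sequence of profile tests satisfies
\[
\liminf\big\{\Prob_0(\text{reject})+\Prob_\delta(\text{accept})\big\}\ge\mathcal R_p(a,b).
\]
This holds even if the tests are given $\Lambda$, $\delta$, $\vartheta$ and the laws of the factors and errors.
\end{theorem}

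The same factor sequence serves for all $N$, $T$, $a$ and $b$. The model satisfies Assumptions (A1)--(A4) of \citet{pr2025} and their condition $\sqrt N/T\to0$. For $p\ge3$, their least squares tests therefore already have the best exponent that a profile test can guarantee under those assumptions.

\subsection{Sharpness for two factors}

Choose $b'\in(1/2,b)$ and $0<u<\min\{b'-1/2,(a+b'-1)/2\}$. Consider the test that rejects $H_0$ if and only if
\begin{equation}\label{eq:test2}
z_k-\bar\sigma_N^2m_k>N^{b'-1}\bar s_k^2\qquad\text{for every $k$ with }\bar s_k\ge N^{-u}.
\end{equation}
This test requires $\bar\sigma_N^2$ to be known.

\begin{theorem}\label{thm:two}
Suppose that $p=2$, that \ref{B1}, \ref{B2} and \ref{B4} hold, and that $T\asymp N^a$, with $1/2<a\le1$ and $1/2<b<1$. The power of \eqref{eq:test2} tends to one whenever $T|\delta^\perp|^2\ge N^b$, and
\[
\limsup\Prob_0(\text{reject})\le\Big(\frac{1-b'}{1-b'+u}\Big)^2 .
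\]
The right-hand side tends to $\mathcal R_2(a,b)$ as $b'$ and $u$ approach their upper limits.
\end{theorem}

Theorems~\ref{thm:lower} and \ref{thm:two} together give the following.

\begin{corollary}\label{cor:level}
In the setting of Theorem~\ref{thm:lower} with $p=2$, the smallest sum of error probabilities among profile tests converges to $\mathcal R_2(a,b)$. Let $T\asymp N$ and $0<\alpha<1$. A profile test with asymptotic level $\alpha$ and power tending to one exists if $b>1-\sqrt\alpha/2$, and does not exist if $b<1-\sqrt\alpha/2$.
\end{corollary}

The critical exponent is about $0.888$ at the $5\%$ level and is $0.95$ at the $1\%$ level.

\begin{remark}
Theorem~\ref{thm:lower} measures the information lost by pooling. With the full data and known $\Lambda$, one can project out the factors and detect these changes for every $b>1/2$. The theorem does not cover the break-adjusted statistic in Section~3 of \citet{pr2025}, or random critical values computed from the full panel, since these use more than $z$.
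\end{remark}

\section{Frontier estimator of the mean long-run variance}\label{sec:frontier}

Since the factor term in the profile is nonnegative, it is natural to fit the highest parabola $\sigma^2m_k$ that lies below the profile. This is a frontier regression in the sense of \citet{ac1968}. With a fraction $\tau$ trimmed from each end, its slope is
\[
\tilde\sigma^2(\tau)=\min\{z_k/m_k:\ \bar s_k\ge\tau\}.
\]
The CUSUM of a single factor changes sign, so that it hardly affects this minimum. The CUSUM of a break keeps its sign, and raises the minimum by an amount that increases with $\tau$. For a sequence $n=n_{N,T}\to\infty$, we therefore reject $H_0$ if
\begin{equation}\label{eq:test1}
\sqrt N\,\big\{\tilde\sigma^2(n^{-1})-\tilde\sigma^2(n^{-4})\big\}>n .
\end{equation}

\begin{theorem}\label{thm:one}
Suppose that $p=1$, that \ref{B1}--\ref{B3} hold, and that $n\to\infty$ with
\begin{equation}\label{eq:growth}
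n^4\,\frac{\sqrt N}{T}\Big(1+\max_{t\le T}f_t^2\Big)\toP0 .
\end{equation}
Then the size of \eqref{eq:test1} tends to zero, and its power tends to one whenever
\[
\frac{T|\delta^\perp|^2}{n^2\sqrt N}\to\infty .
\]
\end{theorem}

The test requires neither $\bar\sigma_N^2$ nor the loadings, and the factor may have any strength allowed by \ref{B2}. If $f_t$ is sub-Gaussian and $\sqrt NT^{-1}\log T\to0$, then \eqref{eq:growth} holds for every $n$ that grows slowly enough. Up to the factor $n^2$ the rate is optimal: the last step of the proof of Theorem~\ref{thm:lower}, with $g^0=g$, shows that under Gaussian white noise errors no profile test detects a change $\delta=\delta^\perp$ with $T|\delta|^2=o(\sqrt N)$.

\section{A least favorable factor sequence}\label{sec:cascade}

The size of the increments of $z$ depends on $B_k$, so a test might try to recover the factor term from them. To prevent this, we let the volatility of the factors fluctuate slightly on every time scale. The construction is a bounded, matrix-valued variant of the multiplicative volatility cascades of \citet{cf2001}.

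Let $\epsilon_0,\epsilon_1,\dots$ be independent fair bits. The \emph{blocks of level} $j\ge0$ are the integer intervals $(k,k+2^j]$ with $k\equiv\sum_{i<j}\epsilon_i2^i\pmod{2^j}$. Each block $K$ is one half of a block $K^+$ of the next level. The law of this system of blocks is invariant under shifts and reflections of the integers.

Let $\psi\ge0$ be a smooth radial function on $\mathbb R^{p\times p}$, supported in the Frobenius unit ball, with $\int\psi^2=1$. Given the bits, attach to the blocks independent matrices $G_K$ with density $\psi^2$. For $K$ of level $j$, put
\begin{equation}\label{eq:cascade}
M_K=I+(j+2)^{-2}G_K,\qquad P_K=\cdots M_{K^{++}}M_{K^+}M_K,\qquad A_t=c_*P_{\{t\}} .
\end{equation}
The products converge, and they and their inverses are uniformly bounded, because $\sum_j(j+2)^{-2}<\infty$. By symmetry $\E M_KM_K^\top$ is a multiple of $I$. Hence $c_*>0$ can be chosen so that $\E A_tA_t^\top=I$.

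\begin{proposition}\label{prop:cascade}
With $A_t$ as in \eqref{eq:cascade}, the sequence $f_t=A_t\xi_t$ satisfies \ref{B4}, and its law is invariant under time reversal.
\end{proposition}

This is the sequence used in Theorem~\ref{thm:lower}.

\section{Conclusion}

We have determined how far the regression of pooled squared CUSUM statistics can be improved under common factors, for changes orthogonal to the loadings. With one factor and under \eqref{eq:growth}, a frontier fit nearly restores the rate of independent panels. For pervasive factors and $T\asymp N^a$, $1/2<a\le1$, two factors can force a total error of $\mathcal R_2(a,b)$, and three can make every profile test powerless for $b<1$. Two questions are not settled here. We have not found the best error for two factors when $\bar\sigma_N^2$ is unknown, in which case it may exceed $\mathcal R_2(a,b)$. We also make no claim about lower bounds when the factors are known to be i.i.d.

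\section*{Appendix}

Below, $c$ and $C$ are positive constants not depending on $N$, $T$ or the time indices, and $L=\log N$. The total variation distance between the laws of two random vectors is denoted by $\TV$. Let
\[
W_k=T^{-1/2}\sum_{t=1}^kf_t,\qquad B_k=W_k-s_kW_T,\qquad g_k=\min(s_k,s_{t_0})\{1-\max(s_k,s_{t_0})\},
\]
and let $U_k\in\mathbb R^N$ be the vector of CUSUM statistics of the errors. Then $c\bar s_k\le g_k\le m_k\le\bar s_k$, $|g_k-g_{k-1}|\le1/T$, and
\[
Nz_k=|S_k+U_k|^2,\qquad S_k=\Lambda B_k-\sqrt Tg_k\delta .
\]

\begin{lemma}\label{lem:noise}
Under \ref{B1} there are random variables $R_k\ge0$ such that
\[
\tfrac12|S_k|^2-R_k\le N(z_k-\bar\sigma_N^2m_k)\le\tfrac32|S_k|^2+R_k
\]
and $\E\max_{\bar s_k\le\tau}R_k\le C(\sqrt N\tau+N/T)$ for $0<\tau\le1/2$. Consequently, for $1/T\le\tau\le1/4$,
\begin{equation}\label{eq:noise}
\max_{\bar s_k\ge\tau}\frac{R_k}{\bar s_k}=O_{\Prob}\Big(\sqrt N\log\frac1\tau+\frac N{T\tau}\Big),\qquad
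\max_{\bar s_k\ge\tau}\frac{R_k}{\bar s_k^2}=O_{\Prob}\Big(\frac{\sqrt N}\tau+\frac N{T\tau^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the span of $\delta$ and the columns of $\Lambda$. Since $2|S_k^\top U_k|\le\frac12|S_k|^2+2|\Pi U_k|^2$, we may take
$R_k=\big||U_k|^2-N\bar\sigma_N^2m_k\big|+2|\Pi U_k|^2$.
With $v_i(k)=\E(\sum_{t=1}^ke_{i,t})^2$, stationarity gives
\[
\E U_{i,k}^2=T^{-1}\{(1-s_k)v_i(k)+s_kv_i(T-k)-m_kv_i(T)\}=\sigma_i^2m_k+O(1/T).
\]
For $0\le k<l\le T\tau$ we have $\|U_{i,l}-U_{i,k}\|_\nu\le C(s_l-s_k)^{1/2}$, and hence $\|U_{i,l}^2-U_{i,k}^2\|_{\nu/2}\le C\{\tau(s_l-s_k)\}^{1/2}$. Put $X_k=|U_k|^2-\E|U_k|^2$. As the panels are independent and $\Pi$ has rank at most $p+1$, the Marcinkiewicz--Zygmund inequality gives
\[
\|X_l-X_k\|_{\nu/2}\le C\{N\tau(s_l-s_k)\}^{1/2},\qquad \|\Pi(U_l-U_k)\|_\nu\le C(s_l-s_k)^{1/2}.
\]
By \citet[Theorem~1]{m1976}, a bound $\E|X_l-X_k|^q\le D(l-k)^\gamma$ with $\gamma>1$ implies $\E\max_{k\le j}|X_k-X_0|^q\le C_{q,\gamma}Dj^\gamma$. Since $\nu>4$, this applies to both sequences and bounds the maximum over $s_k\le\tau$. The other end is symmetric. Summing over dyadic ranges of $\bar s_k$ gives \eqref{eq:noise}.
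\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
Put $\varepsilon=T|\delta|^2/N$ and let $z^0$ be the profile for $\delta=0$. Lemma~\ref{lem:noise}, \ref{B2} and \ref{B3} give $\max_kz_k^0=O_{\Prob}(1)$. Also,
\[
|z_k-z_k^0-\varepsilon g_k^2|\le2g_k(\varepsilon z_k^0)^{1/2}.
\]
If $\varepsilon\to0$, then $\max_k|z_k-z_k^0|/m_k\toP0$ because $g_k\le m_k$. As $\hat\sigma^2$ is a convex combination of the ratios $z_k/m_k$, part (i) follows. If $\varepsilon\to\infty$, then $\max_k|z_k/\varepsilon-g_k^2|\toP0$. The limit of $g_k^2$, as a function of $s_k$, is not a multiple of $s(1-s)$. Hence $\inf_x\max_k|g_k^2-xm_k|\ge c$ for large $T$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cascade}]
Stationarity and reversibility are inherited from the blocks, so only \eqref{eq:lln} remains. Deleting the matrices of level above $j$ changes $A_t$ by at most $C/j$. Given the bits, the truncated products $A_tA_t^\top$ are bounded, have mean $I+O(1/j)$, and are independent across blocks of level $j$. By Hoeffding's inequality, their average over an interval of length at least $T^\eta$ deviates from its mean by more than $1/j$ with probability at most $C\exp(-c_jT^\eta)$. Take a union bound over the intervals, and let $T\to\infty$ and then $j\to\infty$.
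\end{proof}

The next lemma gives the probability that the bridge comes close to the origin. It is a discrete counterpart of the logarithmic hitting probabilities of planar Brownian motion \citep{s1958}, and is proved by the classical comparison of expected occupation times.

\begin{lemma}\label{lem:hit}
Suppose that \ref{B4} holds and $T\asymp N^a$. Let $\tau=N^{-u+o(1)}$ and $\kappa^2=N^{-v+o(1)}$, where $u>0$ and $0<v<a$. Let $\mathcal H(\kappa,\tau)$ be the event that $|B_k|\le\kappa\bar s_k$ for some $k$ with $\bar s_k\ge\tau$. Then $\Prob(\mathcal H(\kappa,\tau))\to0$ if $p\ge3$, while for $p=2$,
\[
1-\Prob(\mathcal H(\kappa,\tau))\to\Big(\frac{v}{\min\{u+v,\,(a+v)/2\}}\Big)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning.} Assume first that $2u+v<a$. Put $k_0=\lfloor T/2\rfloor$ and $j_l=T\kappa^2s_l^2$. For some $\eta>0$ and large $N$, we have $T^\eta\le j_l\le\kappa^2l$ whenever $T\tau\le l\le k_0$.

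Condition on $\{A_t\}$, $W_T$ and $B_{k_0}$. Outside an event of vanishing probability,
\[
|W_T|\le L^{1/4},\qquad L^{-1}\le|B_{k_0}|\le L^{1/4},
\]
and the maximum in \eqref{eq:lln} is below a nonrandom null sequence. All estimates below are uniform over such values. The two halves of $B$ are conditionally independent, and $(B_k)_{k\le k_0}$ is a Markov chain when read backwards.

Let $\Gamma_k=T^{-1}\sum_{t\le k}A_tA_t^\top$ and $c_{kl}=s_k(s_l-s_k)/s_l$. For $T\tau\le k<l\le k_0$, given $B_l=x$, the vector $B_k$ is normal with mean
\begin{equation}\label{eq:condmean}
\Gamma_k\Gamma_l^{-1}x+(s_l\Gamma_k\Gamma_l^{-1}-s_kI)W_T=\Gamma_k\Gamma_l^{-1}x+O(c_{kl}L^{1/4}),
\end{equation}
where $|\Gamma_k\Gamma_l^{-1}x|\asymp|x|k/l$. Its covariance is $\{\Gamma_k^{-1}+(\Gamma_l-\Gamma_k)^{-1}\}^{-1}$. This matrix is always of exact order $c_{kl}I$, and equals $c_{kl}(I+o(1))$ if $l-k\ge T^\eta$. Define
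\[
\mathcal G(l,x)=\sum_{T\tau\le k\le l}\frac2{j_k}\Prob\big(|B_k|\le\kappa s_k\,\big|\,B_l=x\big).
\]
Let $l^*$ be the largest $k\in[T\tau,k_0]$ with $|B_k|\le\kappa s_k$, and let $q(\tau)$ be the conditional probability that it exists. The Markov property gives
\begin{equation}\label{eq:green}
\mathcal G(k_0,B_{k_0})=\E\big[\mathcal G(l^*,B_{l^*});\ l^*\text{ exists}\big].
\end{equation}
On the left-hand side, the terms with $k_0-k<T/L^4$ sum to $o(1)$. Indeed, for these the mean \eqref{eq:condmean} has norm at least $c/L$ and the variances are at most $C/L^4$, so each probability is at most $C\exp(-cL^2)$.

\emph{Step 2: $p=2$.} Multiplying the area of the disc by the maximum of the normal density shows that the $k$th term of $\mathcal G(l,x)$ is at most
\begin{equation}\label{eq:term}
\frac{1+o(1)}{Tc_{kl}}=(1+o(1))\Big(\frac1k+\frac1{l-k}\Big)\qquad\text{if }l-k\ge j_l .
\end{equation}
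The weights of the terms with $l-k<j_l$ sum to $O(1)$. Hence, for all $l$ and $x$,
\[
\mathcal G(l,x)\le(1+o(1))\Big(\log\frac l{T\tau}+\log\frac l{j_l}\Big)+O(1)=(u+v+o(1))L .
\]
Suppose that $|x|\le\kappa s_l$ and $l\ge2T\tau$. If $k\le l/L$ or $Lj_l\le l-k\le l/L$, then both the radius $\kappa s_k$ and the mean \eqref{eq:condmean} are $o(\sqrt{c_{kl}})$, so the term equals \eqref{eq:term}. Restricting the sum to these $k$ loses only $O(\log L)$. Thus $\mathcal G(l,x)=(u+v+o(1))L$ for such $l$ and $x$.

For $l=k_0$ and $x=B_{k_0}$, the terms with $k\le k_0/L$ again equal \eqref{eq:term}. The remaining terms sum to $O(\log L)$ by \eqref{eq:term} and Step~1. Hence $\mathcal G(k_0,B_{k_0})=(u+o(1))L$, and \eqref{eq:green} yields
\[
q(2\tau)-o(1)\le\frac u{u+v}\le q(\tau)+o(1).
\]
Applying this also with $\tau/2$ in place of $\tau$ gives $q(\tau)\to u/(u+v)$. The same argument applies to the other half in reversed time. By conditional independence, $1-\Prob(\mathcal H(\kappa,\tau))\to\{v/(u+v)\}^2$.

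\emph{Step 3: $p\ge3$.} If $k_0-k\ge T/L^4$, then $c_{kk_0}\ge s_k/L^4$. Bounding the density of three coordinates gives
\[
\mathcal G(k_0,B_{k_0})\le C\sum_kj_k^{-1}(\kappa L^2\sqrt{s_k})^3+o(1)\le C\kappa L^6+o(1)\to0 .
\]
If $|x|\le\kappa s_l$ and $l\ge2T\tau$, then each probability in $\mathcal G(l,x)$ with $j_l\le l-k\le2j_l$ is at least $c$. So $\mathcal G(l,x)\ge c$, and \eqref{eq:green} gives $q(2\tau)\to0$. Again replace $\tau$ by $\tau/2$ and treat the other half in the same way.

\emph{Step 4: $2u+v\ge a$.} Put $u_0=(a-v)/2$ and let $\varepsilon>0$ be small. For $p\ge2$ we have $\Prob(|B_k|\le\kappa\bar s_k)\le C\kappa^2\bar s_k$. The dates with $\bar s_k<N^{-u_0-\varepsilon}$ therefore contribute at most $N^{-2\varepsilon+o(1)}$ to the probability. Apart from these dates, the event lies between the events with exponents $(u_0-\varepsilon,v)$ and $(u_0+\varepsilon,v-3\varepsilon)$. Both are covered by Steps 1--3, and we let $\varepsilon\to0$.
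\end{proof}

We need a discrete form of the Hellinger bound of \citet{kls1986}, and include its short proof.

\begin{lemma}\label{lem:hell}
Let $X_1,\dots,X_m$ be independent random vectors with densities $q_i$. Let $X_i'$ be the image of $X_i$ under a diffeomorphism that depends on $X_1,\dots,X_{i-1}$, and let $q_i'$ be its conditional density given these variables. If $H_i=\int(\sqrt{q_i}-\sqrt{q_i'})^2$ and $H=\E\sum_iH_i$, then $\TV(X,X')\le2\sqrt H+5H$.
\end{lemma}

\begin{proof}
Put $y_i=\{q_i(X_i')/q_i'(X_i')\}^{1/2}-1$. Given the past, $y_i$ has mean $-H_i/2$ and second moment at most $H_i$. Thus $\E|\sum y_i|\le\sqrt H+H/2$ and $\E\sum y_i^2\le H$. The pasts of $X$ and $X'$ determine each other, so $\TV(X,X')=\E\{1-\prod(1+y_i)^2\}_+$. The integrand is at most $2|\sum y_i|+4\sum y_i^2$. This is trivial if $\sum y_i^2>1/4$, and otherwise follows from $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.
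\end{proof}

The key lemma states that, away from the origin, the factor term can absorb a small added function.

\begin{lemma}\label{lem:absorb}
Let $p\ge2$, $T\asymp N^a$, and let $\{f_t\}$ be the sequence of Section~\ref{sec:cascade}. Write $|x|_Q^2=x^\top Qx$, where $Q$ is symmetric with eigenvalues in $[c,C]$. Let $r_k=\kappa\bar s_k$ with $0<\kappa\le1$, and let $\beta=N^{-\eta}$ with $\eta>0$ fixed. Suppose that $\zeta_k\in\mathbb R^p$ and $d_k\in\mathbb R$ are nonrandom, that $d_k=0$ if $\min(k,T-k)\le2$, and that
\begin{equation}\label{eq:dcond}
|\zeta_k-\zeta_{k-1}|\le L/T,\qquad |d_k|\le\beta r_k^2,\qquad |d_k-d_{k-1}|\le\beta r_k/T .
\end{equation}
Then, uniformly in $Q$, $\kappa$, $\zeta$ and $d$,
\[
\TV\Big(\big(|B_k+\zeta_k|_Q^2+d_k\big)_k,\big(|B_k+\zeta_k|_Q^2\big)_k\Big)
\le\Prob\big(|B_k+\zeta_k|<2r_k\text{ for some $k$ with }d_k\ne0\big)+o(1).
\]
\end{lemma}

\begin{proof}
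We move the bridge radially and compensate for the movement in the volatility.

\emph{Step 1: the radial maps.} Let $\phi$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $h_k=0$ if $d_k=0$, and otherwise
\[
h_k(x)=r_k\,\Theta\Big(\frac{d_k}{r_k^2},\frac x{r_k}\Big),\qquad
\Theta(\varepsilon,x)=\Big\{\Big(1+\frac{\varepsilon\phi(|x|)}{|x|_Q^2}\Big)^{1/2}-1\Big\}x .
\]
Then
\begin{equation}\label{eq:radial}
|x+h_k(x)|_Q^2=|x|_Q^2+d_k\qquad\text{if }|x|\ge r_k .
\end{equation}
For small $\varepsilon$, the $j$th derivatives in $x$ of $\Theta/\varepsilon$ and of $\partial_\varepsilon\Theta$ are $O((1+|x|)^{-1-j})$. Differentiating in $d_k$ and $r_k$, and using \eqref{eq:dcond} and $|r_k-r_{k-1}|\le1/T$, we obtain for $j\le2$
\[
\|\nabla^jh_k(x)\|\le\frac{C\beta r_k^2}{(r_k+|x|)^{1+j}},\qquad
\|\nabla^j(h_k-h_{k-1})(x)\|\le\frac{C\beta r_k}{T(r_k+|x|)^{1+j}} .
\]
In particular,
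\begin{equation}\label{eq:sup}
|h_k|\le C\beta r_k,\qquad\|\nabla h_k\|\le C\beta,\qquad|h_k-h_{k-1}|\le C\beta/T .
\end{equation}
Let $X$ be normal with any mean and with covariance at least $cs_kI$. Its first two coordinates have density at most $C/s_k$, so $\E(r+|X|)^{-q}\le Cr^{2-q}/s_k$ for $q=4,6$. This is where $p\ge2$ is used. It follows that
\begin{equation}\label{eq:avg}
\E\|\nabla^2h_k(X)\|^2\le\frac{C\beta^2}{s_k},\qquad \E\|\nabla(h_k-h_{k-1})(X)\|^2\le\frac{C\beta^2}{T^2s_k}.
\end{equation}
Define the map $\mathsf T_d$ on paths by $(\mathsf T_dB)_k=B_k+h_k(B_k+\zeta_k)$. In Steps 2--4 we assume that $d_k=0$ for $k>0.6T$, and prove that
\begin{equation}\label{eq:invariance}
\TV(\mathsf T_dB,B)\to0 .
\end{equation}

\emph{Step 2: a triangular transformation.} With probability at least $1-1/T$, the set $\{1,\dots,T\}$ lies in one block $K_*$ of level $\lceil2\log_2T\rceil$. Condition on bits for which this holds, and on $P_{K_*}$. Put $T_1=\lfloor0.7T\rfloor$. Let $\omega$ be the list consisting of $\xi_1,\dots,\xi_{T_1}$ and the matrices $M_K$ of all blocks $K\subsetneq K_*$ that meet $\{1,\dots,T\}$. Order the blocks by their left endpoints, longer blocks first, and place $\xi_t$ directly after $M_{\{t\}}$.

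Fix $y\in\mathbb R^p$ with $|y|\le L$, which stands in for $W_T$. Put
\[
x_k=W_k-s_ky+\zeta_k,\qquad J_k=I+\nabla h_k(x_k),\qquad W_k'=W_k+h_k(x_k),
\]
with $J_k=I$ for $k\le0$. For $K=(k,k+2^j]$, write $J_K=J_k$ and define
\[
M_K'=D_KM_K,\qquad D_K=P_{K^+}^{-1}J_{K^+}^{-1}J_KP_{K^+}.
\]
Since $J_{K_*}=I$, induction shows that the products formed from the new matrices are $P_K'=J_KP_K$. The new volatility is therefore $A_t'=J_{t-1}A_t$. Finally, put $\xi_t'=\sqrt T(A_t')^{-1}(W_t'-W_{t-1}')$. This defines a new list $\Phi_y\omega$, whose partial sums are $W'$.

Each $D_K$ depends only on entries that precede $M_K$. Moreover, $\xi_k'=\xi_k+\Delta_k$, where
\begin{equation}\label{eq:Delta}
\Delta_k=\sqrt T(A_k')^{-1}\big\{h_k(x_k)-h_{k-1}(x_{k-1})-\nabla h_{k-1}(x_{k-1})(W_k-W_{k-1})\big\}.
\end{equation}
Given the preceding entries, the derivative of $\Delta_k$ in $\xi_k$ is $\nabla\Delta_k=(A_k')^{-1}(J_k-J_{k-1})A_k$, which has norm at most $C\beta$. Hence $\Phi_y$ has the form required in Lemma~\ref{lem:hell}.

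\emph{Step 3: its Hellinger cost.} We first show that, for $1\le k\le T$ and $l<k$,
\begin{equation}\label{eq:J}
\E\|J_k-J_l\|^2\le C\beta^2L^2\min\{1,(k-l)/k\}.
\end{equation}
For $l<k/2$ this follows from \eqref{eq:sup}. Let $l\ge k/2$. Given $\{A_t\}$, the vector $x_l$ is normal with covariance at least $cs_lI$ and is independent of $x_k-x_l$. Also $\E|x_k-x_l|^2\le CL^2(k-l)/T$. Integrating $\nabla^2h_l$ along the segment from $x_l$ to $x_k$ and using \eqref{eq:avg} gives
\[
\E\|\nabla h_l(x_k)-\nabla h_l(x_l)\|^2\le C\beta^2L^2(k-l)/l .
\]
By \eqref{eq:avg} and Minkowski's inequality, $\E\|\nabla(h_k-h_l)(x_k)\|^2\le C\beta^2(k-l)^2/(Tk)$. This proves \eqref{eq:J}.

Consider the entry $\xi_k$. Squared Hellinger distance is at most Kullback--Leibler divergence. By a change of variables and Gaussian integration by parts, the latter is the conditional mean of
\[
\tfrac12|\Delta_k|^2+\operatorname{tr}\nabla\Delta_k-\log\det(I+\nabla\Delta_k)\le C\big(|\Delta_k|^2+\|J_k-J_{k-1}\|^2\big).
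\]
The expression in braces in \eqref{eq:Delta} is the sum of three terms:
\begin{itemize}
\item $(h_k-h_{k-1})(x_k)$, which is $O(\beta/T)$;
\item $\nabla h_{k-1}(x_{k-1})(\zeta_k-\zeta_{k-1}-y/T)$, which is $O(\beta L/T)$;
\item the remainder in the first-order Taylor expansion of $h_{k-1}(x_k)$ about $x_{k-1}$.
\end{itemize}
Since $\E|x_k-x_{k-1}|^4\le C/T^2$, the integral form of the remainder and \eqref{eq:avg} bound the second moment of the last term by $C\beta^2/(T^2s_k)$. Hence $\E|\Delta_k|^2\le C\beta^2L^2/k$. Together with \eqref{eq:J}, the entries $\xi_k$ contribute at most $C\beta^2L^3$ to $H$.

Next consider $K=(k,k+2^j]$. We have $D_K=I$ unless $K$ is the right half of $K^+$ and $k\ge1$. In that case $\|D_K-I\|\le C\|J_k-J_{k-2^j}\|$, and $G_K$ is replaced by $D_KG_K+(j+2)^2(D_K-I)$. As $\psi$ is smooth with compact support and $j\le CL$, the squared Hellinger distance is at most $CL^4\|D_K-I\|^2$. At level $j$ these $k$ are spaced $2^{j+1}$ apart, so $\sum_k\min(1,2^j/k)\le CL$. There are at most $CL$ levels. By \eqref{eq:J}, the matrices contribute at most $C\beta^2L^8$ to $H$. Lemma~\ref{lem:hell} now gives
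\begin{equation}\label{eq:tvy}
\TV(\Phi_y\omega,\omega)\le C\beta L^4,\qquad|y|\le L .
\end{equation}

\emph{Step 4: replacing $y$ by $W_T$.} The conditional law of $(W_k)_{k\ge T_1}$ given $\omega$ depends only on $W_{T_1}$ and $(A_t)_{T_1<t\le T}$. These are left unchanged by $\Phi_y$, because $h_k=0$ for $k>0.6T$. Under this law, $W_T$ has a normal density $\varphi(y\mid\omega)\le C$. For a Borel set $\mathcal A$ of paths, put
\[
F_y(\omega)=\varphi(y\mid\omega)\Prob(B\in\mathcal A\mid\omega,W_T=y)\in[0,C].
\]
When $W_T=y$, we have $x_k=B_k+\zeta_k$ and $(\mathsf T_dB)_k=W_k'-s_ky$. Therefore
\begin{align*}
\Prob(B\in\mathcal A,\ |W_T|\le L)&=\int_{|y|\le L}\E F_y(\omega)\,dy,\\
\Prob(\mathsf T_dB\in\mathcal A,\ |W_T|\le L)&=\int_{|y|\le L}\E F_y(\Phi_y\omega)\,dy .
\end{align*}
By \eqref{eq:tvy}, these differ by at most $C\beta L^{p+4}\to0$. Since $\Prob(|W_T|>L)\le C/L^2$, this proves \eqref{eq:invariance}.

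\emph{Step 5: general $d$.} Using a Lipschitz partition of unity in $s_k$, write $d=d'+d''$, where $d'_k=0$ for $s_k>0.6$ and $d''_k=0$ for $s_k<0.4$. Both parts satisfy \eqref{eq:dcond} with $C\beta$ in place of $\beta$. Thus \eqref{eq:invariance} holds for $d'$. It also holds for $d''$, since time reversal preserves the law of the factors and turns $B_k$ into $-B_{T-k}$, and the maps $h_k$ are odd. Hence $B''=\mathsf T_{d''}\mathsf T_{d'}B$ satisfies
\[
\TV(B'',B)\le\TV(\mathsf T_{d'}B,B)+\TV(\mathsf T_{d''}B,B)\to0 .
\]
By \eqref{eq:radial} and \eqref{eq:sup}, we have $|B_k''+\zeta_k|_Q^2=|B_k+\zeta_k|_Q^2+d_k$ whenever $d_k=0$ or $|B_k+\zeta_k|\ge2r_k$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the factors of Section~\ref{sec:cascade}. Let $z$ and $z^0$ be the profiles with and without the change. The sum of the error probabilities is at least $1-\TV(z,z^0)$.

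Put $\rho=N^b$, $\delta_0=\delta/|\delta|$ and $Q=Q_N$. Write $\Lambda=\sqrt N\,OQ^{1/2}$, where $O$ has orthonormal columns, and set
\[
\zeta_k=N^{-1/2}Q^{-1/2}O^\top U_k,\qquad U_k^\perp=(I-OO^\top)U_k .
\]
The processes $B$, $\zeta$ and $U^\perp$ are independent, and
\[
z_k=|B_k+\zeta_k|_Q^2+N^{-1}|U_k^\perp-\sqrt\rho\,g_k\delta_0|^2 .
\]
Fix $0<\eta<(1-b)/2$ and put
\[
\tau=N^{1/2-b-\eta},\qquad\kappa=N^{(b-1)/2+\eta},\qquad r_k=\kappa\bar s_k .
\]
Note that $T\tau\to\infty$. Let $g_k^0=g_k\min\{1,(2-\bar s_k/\tau)_+\}$ be the part of the signal near the two ends. Its increments are $O(1/T)$, and it vanishes for $\bar s_k\ge2\tau$. Define $z^1$ like $z$, with $g^0$ in place of $g$. We compare $z$ with $z^1$ using the factors, and $z^1$ with $z^0$ using the errors.

We have $z_k=z_k^1+d_k$, where
\[
d_k=N^{-1}\sqrt\rho\,(g_k-g_k^0)\big\{\sqrt\rho\,(g_k+g_k^0)-2\delta_0^\top U_k\big\}
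\]
depends only on the errors and vanishes for $\bar s_k\le\tau$. The $p+1$ coordinates of $(O^\top U_k,\delta_0^\top U_k)$ are discrete Brownian bridges. With probability tending to one, they are bounded by $L^{2/3}\sqrt{\bar s_k}$ and their increments by $L^{2/3}/\sqrt T$, for all $k$. Condition on errors with this property.

Since $T\le CN$, we have $|\zeta_k-\zeta_{k-1}|\le L/T$ for large $N$. Since $\rho\tau=N^{1/2-\eta}$, we also have $|\delta_0^\top U_k|\le\sqrt\rho\,\bar s_k$ and $|\zeta_k|\le r_k$ whenever $\bar s_k\ge\tau/2$. For these $k$, the expression in braces is $O(\sqrt\rho\,\bar s_k)$ and its increments are $O(L\sqrt N/T)$. Consequently,
\[
|d_k|\le C\frac\rho N\bar s_k^2=CN^{-2\eta}r_k^2,\qquad
|d_k-d_{k-1}|\le CL\sqrt{\frac\rho N}\,\frac{\bar s_k}T=CLN^{-\eta}\frac{r_k}T .
\]
So Lemma~\ref{lem:absorb} applies with $\beta=N^{-\eta/2}$. Averaging over the errors gives
\begin{equation}\label{eq:first}
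\TV(z,z^1)\le\Prob(\mathcal H(3\kappa,\tau))+o(1).
\end{equation}

The last step is the mixture argument of \citet{is2003}. The process $U^\perp$ is a standard discrete Brownian bridge in dimension $N'=N-p$. By rotation invariance, the law of $(|U_k^\perp-\sqrt\rho\,g_k^0\delta_0|^2)_k$ does not depend on the unit vector $\delta_0$ in that space. We may therefore give $\delta_0$ independent coordinates $\pm(N')^{-1/2}$ with random signs. Put
\[
\ell=\rho T\sum_k(g_k^0-g_{k-1}^0)^2\le C\rho\tau=CN^{1/2-\eta}.
\]
The chi-square divergence of the resulting mixture of shifted bridges from the law of $U^\perp$ is
\[
\cosh^{N'}(\ell/N')-1\le\exp\{\ell^2/(2N')\}-1\to0 .
\]
Hence $\TV(z^1,z^0)\to0$.

Combine this with \eqref{eq:first} and apply Lemma~\ref{lem:hit} with $u=b-1/2+\eta$ and $v=1-b-2\eta$. For $p\ge3$ we get $\TV(z,z^0)\to0$. For $p=2$, letting $\eta\to0$ gives
\[
\liminf\{1-\TV(z,z^0)\}\ge\Big(\frac{1-b}{\min\{1/2,\,(1+a-b)/2\}}\Big)^2=\mathcal R_2(a,b).\qedhere
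\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By \eqref{eq:noise} and the choice of $u$,
\[
\max_{\bar s_k\ge N^{-u}}R_k/\bar s_k^2=O_{\Prob}(N^{1/2+u}+N^{1-a+2u})=o_{\Prob}(N^{b'}).
\]
Under the alternative, $|S_k|^2\ge g_k^2T|\delta^\perp|^2\ge cN^b\bar s_k^2$ for all $k$. By Lemma~\ref{lem:noise}, the test rejects with probability tending to one.

Under $H_0$, put $\kappa^2=N^{b'-1}/L$. On $\mathcal H(\kappa,N^{-u})$, some $k$ with $\bar s_k\ge N^{-u}$ has $|S_k|^2\le CN|B_k|^2\le CN^{b'}\bar s_k^2/L$. By Lemma~\ref{lem:noise}, the test then accepts, except on an event of vanishing probability. Apply Lemma~\ref{lem:hit} with $v=1-b'$, noting that $2u+v<a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\tau\in\{n^{-1},n^{-4}\}$ and $\mathcal M(\tau)=\min_{\bar s_k\ge\tau}|S_k|^2/m_k$. Condition \eqref{eq:growth} implies $T\tau\to\infty$. Together with Lemma~\ref{lem:noise}, it gives
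\begin{equation}\label{eq:front}
\tfrac12\mathcal M(\tau)-o_{\Prob}(n\sqrt N)\le N\{\tilde\sigma^2(\tau)-\bar\sigma_N^2\}\le\tfrac32\mathcal M(\tau)+o_{\Prob}(n\sqrt N).
\end{equation}

Let $\gamma$ be nonrandom with $|\gamma|\le n$ and $\gamma^2\tau\to0$. By \ref{B3}, applied at sample sizes of order $T\tau$, the process $\tau^{-1/2}(B_k-\gamma g_k)$ with $k=\lfloor T\tau t\rfloor$ converges weakly on bounded $t$-intervals to a Brownian motion. The probability that a Brownian motion takes both signs on $[2,t]$ tends to one as $t\to\infty$. So, with probability tending to one, $B_k-\gamma g_k$ changes sign within $\tau\le s_k\le\sqrt n\,\tau$. At a sign change, its absolute value is at most $2T^{-1/2}\max_t|f_t|+n/T$. By \ref{B2} and \eqref{eq:growth}, there is thus a $k$ with
\begin{equation}\label{eq:sign}
\tau\le s_k\le\sqrt n\,\tau,\qquad|\Lambda|^2(B_k-\gamma g_k)^2/m_k=o_{\Prob}(\sqrt N).
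\end{equation}
Under $H_0$, take $\gamma=0$ and $\tau=n^{-1}$. Then $\mathcal M(n^{-1})=o_{\Prob}(\sqrt N)$, and \eqref{eq:front} shows that the left-hand side of \eqref{eq:test1} is $o_{\Prob}(n)$.

Under the alternative, write $\sqrt T\delta=\gamma\Lambda+\sqrt T\delta^\perp$, with $\gamma=0$ if $\Lambda=0$. Then
\[
|S_k|^2=|\Lambda|^2(B_k-\gamma g_k)^2+g_k^2T|\delta^\perp|^2 .
\]
We claim that, for some $\rho\ge T|\delta^\perp|^2$ and with probability tending to one,
\begin{equation}\label{eq:claim}
\mathcal M(n^{-1})\ge c\rho/n,\qquad\mathcal M(n^{-4})\le C\rho n^{-7/2}+o_{\Prob}(\sqrt N).
\end{equation}
By passing to subsequences, it suffices to consider two cases.

If $|\gamma|\le n$, take $\rho=T|\delta^\perp|^2$. The first bound follows from $g_k\ge c\bar s_k$, and the second from \eqref{eq:sign} with $\tau=n^{-4}$.

If $|\gamma|>n$, take $\rho=T|\delta|^2$. By \ref{B3}, $\max_k|B_k|=O_{\Prob}(1)$ and $\max_{\bar s_k\le n^{-1/2}}|B_k|=o_{\Prob}(1)$. Hence $\max_{\bar s_k\ge1/n}|B_k|/\bar s_k=o_{\Prob}(n)$. With probability tending to one, it follows that $|B_k|\le|\gamma|g_k/2$ and $|S_k|^2\ge\rho g_k^2/4$ for all $\bar s_k\ge1/n$. This gives the first bound. The second follows from $|S_k|^2\le2|\Lambda|^2B_k^2+2\rho g_k^2$ and from \eqref{eq:sign}, applied with $\tau=n^{-4}$ and with $0$ in place of $\gamma$.

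By \eqref{eq:front} and \eqref{eq:claim}, the left-hand side of \eqref{eq:test1} is at least $c\rho/(n\sqrt N)-o_{\Prob}(n)$. This exceeds $n$ with probability tending to one.
\end{proof}

\end{document}
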